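# BAYESIAN GRAMMATICAL INFERENCE CAN OVERGENERALIZE FOREVER

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian learner is expected to use the frequencies of observed strings to decide that missing strings are ungrammatical. Horning proved this for a countable list of stochastic grammars. We show that it is false for the standard learner which does not know the production probabilities and integrates them against Dirichlet priors. There is a finite language, sampled from a grammar with equiprobable alternatives, for which the posterior probability of the true language tends to zero almost surely. The odds against it can be made to grow faster than any prescribed power of the sample size. Even a grammar generating every string of length at least two is eventually preferred to all correct context-free grammars together. Sources on which every correct grammar is eventually rejected are dense. Two positive results show that the failure depends on ambiguity and on the behavior of the prior near zero.

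## 1. Preliminaries

### 1a. Introduction

Positive examples never contradict a grammar that generates too much [Gold 67]. Feldman, Gips, Horning and Reder asked whether a preference for low complexity would remove such grammars [Feldman et al. 69]. Their Example 3c7 shows that it need not: their measure can prefer a universal grammar to every correct one. As a remedy, their Section 3d proposes Bayesian inference from string frequencies, so that the continued absence of a string counts against any grammar producing it.

Horning [69] justified the remedy for a countable list of grammars with specified production probabilities. Angluin [88] and Barron and Cover [91] treated much more general countable lists. The underlying argument is now often called the size principle [Tenenbaum and Griffiths 01].

In applications the production probabilities are unknown. The usual Bayesian treatment gives them Dirichlet priors and integrates them out [Stolcke and Omohundro 94, Kurihara and Sato 06]. By the theorem of Doob [49], this learner finds the language for *almost every* choice of the source's probabilities. That leaves open every particular source, including those with equiprobable alternatives used in [Feldman et al. 69]. We show that the size principle can fail for such a source, against every correct context-free grammar at once.

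The closest negative result we know is that of Csiszár and Shields [00]. Their Bayesian estimator of the order of a Markov chain diverges on uniform independent data. That effect needs unbounded orders and does not change the set of possible strings. The examples of Diaconis and Freedman [86] are infinite-dimensional. Here a single fixed grammar defeats the correct ones, and the error is in the language. Positive results for overfitted mixtures and hidden Markov models [Rousseau and Mengersen 11, Gassiat and van Handel 13, Gassiat and Rousseau 14] concern the number of components or states.

The mechanism is as follows. After $t$ examples, the weight of a grammar is essentially the prior volume of the parameters fitting the source to within $t^{-1/2}$ (cf. [Watanabe 09]). Our source has $D$ hidden coordinates $x$ which a correct grammar can change only at the price of an error of order $|x|^2$. So it needs $|x|\lesssim t^{-1/4}$. An overbroad grammar repairs this error with three extra productions, each of probability about $|x|^2$. A forbidden string requires all three and has probability about $|x|^6$. So the overbroad grammar needs only $|x|\lesssim t^{-1/6}$. It gains a factor $t^{D/12}$, at a cost whose exponent does not depend on $D$.

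Section 2 builds the source. Section 3 shows that no correct grammar, of any size or form, can avoid the loss. Section 4 draws the conclusions.

Several ideas have antecedents. Polynomial conditions are encoded in nonnegative factorizations by Shitov [16]. Factorizations that are rigid without being infinitesimally rigid are studied by Krone and Kubjas [21]. That real volume exponents can behave badly under deformation goes back to Varchenko [76].

### 1b. Definitions, Notation

As in [Feldman et al. 69], $\mathfrak R$ is the class of *totally reduced* context-free grammars. These have no empty right side, no production $Z\to Z'$, and no useless symbol or production. All grammars below are in $\mathfrak R$. We write $|G|$ for the number of productions and $X$ for the start variable.

A *parameter* $\theta$ of $G$ assigns a probability vector to the alternatives of each variable. The probability $P_\theta(y)$ is the sum, over the leftmost derivations of $y$, of the products of their production probabilities.

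**Def 1b1** The *Dirichlet prior* $\nu_G$ makes these vectors independent, with density proportional to $\prod_p\theta_p^{\lambda_p-1}$. The *exponents* $\lambda_p>0$ may depend on $G$ and $p$. Taking all $\lambda_p=1$ gives the uniform prior.

**Def 1b2** A *source* is a probability distribution $P$ on strings. Let $L$ be its support, and let $y_1,y_2,\dots$ be drawn independently from $P$. The *evidence* for $G$ at time $t$ is
$$\mathrm{Ev}_t(G)=\int\prod_{i\le t}\frac{P_\theta(y_i)}{P(y_i)}\,d\nu_G(\theta).$$
For a prior $\pi$ on grammars, the *posterior* of $G$ is proportional to $\pi(G)\mathrm{Ev}_t(G)$. The denominators are common to all grammars and cancel. A grammar is *correct* if $L(G)=L$ and *overbroad* if $L(G)\supsetneq L$.

**Def 1b3** The prior $\pi$ is *moderate* if $\sum_G\pi(G)|G|^C<\infty$ for every $C$.

Every prior on a finite class is moderate. So are the grammar-grammar priors of [Feldman et al. 69], under which $|G|$ has a geometric tail.

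Distances $\|\cdot\|$ between distributions are $\ell^1$ distances, $|x|$ is the Euclidean norm, and logarithms are natural.

### 1c. Statement of Results

**Theorem 1c1** Let $A,K>0$. There exist a source $P$ with finite support, an overbroad linear grammar $G^*$, a grammar $G^{**}$ generating all terminal strings of length at least two, and a constant $C$ with the following property. For any Dirichlet exponents in $(0,A]$, with probability one, for all sufficiently large $t$,
$$\mathrm{Ev}_t(G)\le |G|^C\,t^{-K}\min\{\mathrm{Ev}_t(G^*),\mathrm{Ev}_t(G^{**})\}$$
simultaneously for all correct $G\in\mathfrak R$. The source is generated by a grammar whose alternatives are equiprobable.

**Corollary 1c2** For this source and any prior with $\pi(G^*)>0$, the following hold with probability one.

a) Each correct grammar has posterior tending to zero, and is a most probable grammar only finitely often.

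b) If $\pi$ is moderate, the total posterior of the correct grammars is $O(t^{-K})$, and that of the overbroad grammars tends to one.

**Corollary 1c3** Suppose all Dirichlet exponents have one common value and $\pi$ is positive on $\mathfrak R$. Let $Q$ be any source over a finite alphabet, and write the source $P$ of Theorem 1c1 in new terminal symbols. For any $0<\delta<1$, under the source $(1-\delta)Q+\delta P$, the posterior of each correct grammar tends to zero with probability one.

The following lemma reduces these statements to estimates of volume.

**Lemma 1c4** Let $P$ have finite support $L$, and fix $C_1$. There is a constant $C$ such that, with probability one, for all large $t$:

a) Every correct $G$ satisfies
$$\mathrm{Ev}_t(G)\le(\log t)^C\Big(\nu_G\{\|P_\theta-P\|\le t^{-1/2}\log t\}+e^{-(\log t)^2/8}\Big).$$

b) Every $G$ satisfies
$$\mathrm{Ev}_t(G)\ge(\log t)^{-C}\,\nu_G\{\|P_\theta-P\|\le C_1t^{-1/2},\ P_\theta(L)\ge1-C_1/t\}.$$

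**Proof** Let $\hat P$ be the empirical distribution. The law of the iterated logarithm gives $\|\hat P-P\|^2=O(t^{-1}\log\log t)$. The integrand in Def 1b2 equals
$$\exp\big(t\,\mathrm{KL}(\hat P,P)-t\,\mathrm{KL}(\hat P,P_\theta)\big),$$
where KL is relative entropy. For any subprobability $Q$ positive on $L$, the inequality $\log z\le z-1$ gives
$$0\le \mathrm{KL}(\hat P,Q)\le\sum_{y\in L}\frac{(\hat P(y)-Q(y))^2}{Q(y)}+1-Q(L).$$
With $Q=P_\theta$ this proves (b). With $Q=P$, together with Pinsker's inequality $\mathrm{KL}(\hat P,P_\theta)\ge\frac12\|\hat P-P_\theta\|^2$, it proves (a). ∎

## 2. The Source and an Overbroad Grammar

### 2a. The Core Automaton

Fix a large integer $D$. The *wires* are the symbols $1,\dots,D,u,v$ and their mates $\bar1,\dots,\bar D,\bar u,\bar v$. The mate of $\bar w$ is $w$. A wire will carry a real number, and its mate the negative of that number.

**Def 2a1** The states of the *core* lie in disjoint layers $0,\dots,5$. Each layer has a state $*$, and layers 0 and 5 have no others. In each of layers $1,\dots,4$, every wire $w$ has two further states $\mathrm{lo}\,w$ and $\mathrm{hi}\,w$. These are distinct except for the following identifications.

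- Layer 1: $\mathrm{hi}\,w=\mathrm{hi}\,\bar w$ for every $w$.
- Layer 2: $\mathrm{lo}\,1=\dots=\mathrm{lo}\,D=\mathrm{lo}\,\bar u$. Call this state $o$.
- Layer 3: $\mathrm{hi}\,1=\dots=\mathrm{hi}\,D$. Call this state $o'$. Also $\mathrm{hi}\,v=\mathrm{hi}\,\bar v=\mathrm{lo}\,\bar u$.
- Layer 4: $\mathrm{lo}\,w=\mathrm{lo}\,\bar w$ for every $w$.

In layer 2 put $b_0=\mathrm{lo}\,v$ and $b_1=\mathrm{hi}\,v$, and add one more state $b_2$. In layer 3 put
$$d_0=\mathrm{lo}\,v,\qquad d_0'=\mathrm{lo}\,\bar v,\qquad d_1=\mathrm{hi}\,v,\qquad d_2=\mathrm{hi}\,\bar u.$$
Each layer carries the partial order generated by $\mathrm{lo}\,w\prec\mathrm{hi}\,w$ and $b_1\prec b_2$. Let $r_\ell$ be the size of layer $\ell$, and put $R=r_1+\dots+r_4$.

No state lies strictly between $\mathrm{lo}\,w$ and $\mathrm{hi}\,w$.

A *letter at position* $\ell$, for $1\le\ell\le5$, is a set of pairs $(c,c')$ with $c$ in layer $\ell-1$ and $c'$ in layer $\ell$. A *transition* is a triple $(c,a,c')$ with $(c,c')\in a$. The *closure* of a set of pairs consists of all $(c,c')$ such that $c\preceq e$ and $c'\succeq e'$ for some $(e,e')$ in the set.

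**Def 2a2** Each letter in the following table is the closure of its generators, with its *hole* removed.

| Letter | Position | Generators | Hole |
|---|---|---|---|
| $\mathrm{in}(c)$, $c$ in layer $\ell\ge1$ | $\ell$ | $(*,c)$ | none |
| $\mathrm{out}(c)$, $c$ in layer $\ell\le4$ | $\ell+1$ | $(c,*)$ | none |
| $\mathrm{fork}(w)$ | 1 | $(*,\mathrm{lo}\,w),\ (*,\mathrm{lo}\,\bar w)$ | $(*,\mathrm{hi}\,w)$ |
| $\mathrm{join}(w)$ | 5 | $(\mathrm{hi}\,w,*),\ (\mathrm{hi}\,\bar w,*)$ | $(\mathrm{lo}\,w,*)$ |
| $\mathrm{link}(w,w')$ | see below | $(\mathrm{lo}\,w,\mathrm{lo}\,w'),\ (\mathrm{hi}\,w,\mathrm{hi}\,w')$ | $(\mathrm{lo}\,w,\mathrm{hi}\,w')$ |
| square | 3 | $(\mathrm{hi}\,i,\mathrm{lo}\,i)$ for $1\le i\le D$, and $(\mathrm{hi}\,\bar u,o')$ | $(o,o')$ |

The links are $\mathrm{link}(w,w)$ for every wire at positions 2, 3 and 4, and $\mathrm{link}(u,v)$ at position 2. There are three more letters, at positions 2, 3 and 4 respectively, to which closure is not applied:
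$$\alpha=\{(*,b_0)\},\qquad \beta=\{(b_0,d_0),(b_0,d_0'),(b_1,d_0),(b_2,d_2)\},\qquad\gamma=\{(d_2,*)\}.$$

At each position write $\iota$ for the letter $\{(*,*)\}$. Let $M_a$ be the 0–1 matrix of the letter $a$. A *core word* $a_1\cdots a_5$ has
$$W(a_1\cdots a_5)=M_{a_1}\cdots M_{a_5}$$
runs. Let $|W|$ be the total number of runs. Note that $W(\iota\alpha\beta\gamma\iota)=0$.

For $c$ in layer $\ell$, let $\mathrm{pre}\,c=\iota\cdots\iota\,\mathrm{in}(c)$, of length $\ell$, and $\mathrm{suf}\,c=\mathrm{out}(c)\,\iota\cdots\iota$, of length $5-\ell$. A word of length zero is empty. Let $\zeta_\ell$ be the 0–1 matrix of $\preceq$ on layer $\ell$. Then
$$W(\mathrm{pre}\,c\ \mathrm{suf}\,c')=\zeta_\ell^2(c,c'),\qquad W(\mathrm{pre}\,c\ a\ \mathrm{suf}\,c')=(\zeta_{\ell-1}M_a\zeta_\ell)(c,c').\tag{1}$$

**Def 2a3** A state is *special* if its connected component in the order contains an end of $v$ or $\bar v$. A letter is *ordinary* if it touches no special state, and its transitions are then called ordinary. Let $E$ be the number of transitions and $E_0$ the number of ordinary ones.

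**Lemma 2a4** The difference $E-E_0$ is bounded independently of $D$. No ordinary letter contains a product of two two-element sets.

**Proof** The letters that are not ordinary are these:

- $\alpha,\beta,\gamma$;
- the in and out letters of the special states;
- the forks, joins and links involving $v$ or $\bar v$;
- $\mathrm{link}(\bar u,\bar u)$ at positions 3 and 4.

Their number and sizes do not depend on $D$.

Every ordinary letter other than the square lies in the union of one row and one column. In the square, any two rows share at most one column. ∎

### 2b. Changes of Basis

**Def 2b1** A *shear* is a family of real matrices $S_0,\dots,S_5$, one for each layer, with ones on the diagonal and $S_\ell(c,c')=0$ unless $c\preceq c'$. Put
$$x^\ell_w=S_\ell(\mathrm{lo}\,w,\mathrm{hi}\,w),\qquad M_a^S=S_{\ell-1}^{-1}M_aS_\ell\quad(a\text{ at position }\ell).$$

The matrices $M_a^S$ still multiply to $W$.

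**Lemma 2b2** The matrix $M^S_a$ vanishes outside the closure of $a$. Its values at the holes are

- for $\mathrm{fork}(w)$: $\ x^1_w+x^1_{\bar w}$;
- for $\mathrm{join}(w)$: $\ -x^4_w-x^4_{\bar w}$;
- for $\mathrm{link}(w,w')$ at position $\ell$: $\ x^\ell_{w'}-x^{\ell-1}_w$;
- for the square: $\ -x^2_{\bar u}+\sum_{i=1}^D(x^3_i-x^2_i-x^2_ix^3_i)$.

Here superscripts denote layers. Moreover,
$$M^S_\alpha(*,b_1)=x^2_v,\qquad M^S_\beta(b_1,d_1)=x^3_v,\qquad M^S_\gamma(d_1,*)=-x^3_{\bar u}.\tag{2}$$

**Proof** The inverse $S_\ell^{-1}$ is also supported on $\preceq$, and its entry at $(\mathrm{lo}\,w,\mathrm{hi}\,w)$ is $-x_w^\ell$. The entry $M^S_a(c,c')$ is the sum of $S_{\ell-1}^{-1}(c,e)S_\ell(e',c')$ over the pairs $(e,e')\in a$ with $e\succeq c$ and $e'\preceq c'$.

At the hole of a fork, join or link, only the two generators contribute. At the hole of the square, the contributing pairs are $(o,\mathrm{lo}\,i)$, $(\mathrm{hi}\,i,o')$, $(\mathrm{hi}\,i,\mathrm{lo}\,i)$ and $(\mathrm{hi}\,\bar u,o')$. In (2) the only contributing pairs are $(*,b_0)$, $(b_1,d_0)$ and $(d_2,*)$ respectively. ∎

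### 2c. The Source and the Grammar $G^*$

Put
$$k_0=E_0-R,\qquad m=4(k_0^2+1).$$
Each state that is not special has its own ordinary in and out letters, so $k_0\ge2$ for large $D$. For each layer $1,\dots,4$ introduce $m$ new symbols, called its *tags*. The terminals are the letters, the tags, and $\#$.

**Def 2c1** For a core word $a=a_1\cdots a_5$ and tags $j_1,\dots,j_4$, one from each layer, put $h=a_1j_1a_2j_2a_3j_3a_4j_4a_5$. The source is
$$P(h\,\#\,h^{\mathrm{rev}})=\frac{W(a)}{|W|\,m^4}.$$

The tags make duplicating a state expensive. The reflection forces every correct context-free grammar to behave like an automaton.

To generate $P$ with equiprobable alternatives, take productions $X\to hZh^{\mathrm{rev}}$ and $Z\to\#$, with a new variable $Z$ for each run and each choice of tags.

**Def 2c2** The three *new transitions* are $(*,\alpha,b_1)$, $(b_1,\beta,d_1)$ and $(d_1,\gamma,*)$. The grammar $G^*$ has variables $Y_c$ and $Z_c$ for each state in layers $1,\dots,4$. Its productions are
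$$Y_c\to jZ_cj\quad(j\text{ a tag of the layer of }c),$$
$$Z_c\to aY_{c'}a\quad((c,a,c')\text{ an old or new transition}).$$
Here $Z_*$ in layer 0 means $X$, and $Y_*$ in layer 5 means $\#$. The number of free parameters of $G^*$ is
$$\kappa=E+(m-2)R+2.$$

The grammar $G^*$ is overbroad, since it generates the sentences with core word $\iota\alpha\beta\gamma\iota$.

**Theorem 2c3** There are constants $C_1,C_2$ such that for small $\varepsilon$,
$$\nu_{G^*}\{\|P_\theta-P\|\le C_1\varepsilon,\ P_\theta(L)\ge1-C_1\varepsilon^2\}\ \ge\ \varepsilon^{\kappa-2D/3+2A}/C_2 .$$

**Proof** For small $x\in\mathbb R^D$ put $\tau=|x|^2$. Extend $x$ to all wires by $x_u=x_v=\tau$ and $x_{\bar w}=-x_w$. Let $S$ be the shear with $x^\ell_w=x_w$ in layers $1,\dots,4$ and no other off-diagonal entries.

By Lemma 2b2, all holes have value zero and the new transitions have value $\tau$. Old transitions have value $1+O(|x|)$. Direct multiplication shows that the only other nonzero entries are
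$$M_\beta^S(b_0,d_1)=-\tau^2,\qquad M^S_\gamma(d_0,*)=-\tau^2,\qquad M^S_\gamma(d_0',*)=\tau^2.$$
Delete these three entries. We obtain positive weights on the transitions of $G^*$, under which every core word $a$ has weight $W(a)+O(\tau^2)$.

We claim that a run spelling a word with $W=0$ uses all three new transitions. If it used exactly one, its weight would be of order $\tau$, contradicting the estimate just made. If it uses exactly two, we find an old run on the same word as follows.

- *Those of $\alpha$ and $\beta$.* The run leaves $d_1$ by an old pair $(d_1,c)$. Its letter is a closure with at most one hole, so it contains $(d_0,c)$ or $(d_0',c)$. Reroute through $b_0$ and then $d_0$ or $d_0'$.
- *Those of $\beta$ and $\gamma$.* The run enters $b_1$ by an old pair $(c,b_1)$. Its letter also contains $(c,b_2)$, which is never a hole. Reroute through $b_2,d_2$.
- *Those of $\alpha$ and $\gamma$.* The middle letter contains $(b_1,d_1)$. It therefore contains $(b_0,d_2)$, which is never a hole. Reroute through $b_0,d_2$.

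This proves the claim.

Give the tag productions weight one. Convert weights to probabilities in the usual way: multiply each production weight by the total derivation weight of its right side, and divide by that of its left side. This gives a parameter $\theta(x)$ with $\|P_{\theta(x)}-P\|=O(\tau^2)$. The three new probabilities have order $\tau$, and the others are bounded below.

The productions for the pair $(*,\mathrm{hi}\,i)$ in $\mathrm{in}(o)$ and in $\mathrm{in}(\mathrm{hi}\,i)$ have probability ratio $1+x_i$. Hence $x$ is a Lipschitz function of $\theta(x)$.

Choose order $\varepsilon^{-2D/3}$ points $x$, mutually at least $\varepsilon$ apart, with $\frac12\varepsilon^{1/3}\le|x|\le\varepsilon^{1/3}$. Around their images take disjoint parameter balls of radius a small multiple of $\varepsilon$. The total volume has order $\varepsilon^{\kappa-2D/3}$.

In these balls $\|P_\theta-P\|=O(\varepsilon)$, and the three new probabilities have order $\varepsilon^{2/3}$. By the claim, the probability outside $L$ is $O(\varepsilon^2)$. The Dirichlet density is at least a constant times $\varepsilon^{2A}$. ∎

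## 3. The Evidence for Correct Grammars

Throughout this section $G$ is an arbitrary correct grammar for the source of Def 2c1.

### 3a. Paths and Volumes

**Theorem 3a1** Put $C_0=E-E_0+4$, which is bounded independently of $D$. There is a constant $C=C(D,A)$ such that for every correct $G$ and every $0<\varepsilon<1$,
$$\nu_G\{\|P_\theta-P\|\le\varepsilon\}\le C|G|^C\varepsilon^{\kappa-D/2-C_0}.$$

The proof occupies the rest of the section. We first replace $G$ by a graph.

Each variable either always produces $\#$ or never does. A variable of the second kind produces only one string, because the other half of the sentence determines it. It does so with probability one, since a totally reduced grammar for a finite language has no recursion. We may therefore substitute these strings. The remaining productions have the form $Z\to yZ'y'$ or $Z\to y\#y'$, possibly with repetitions.

Take the remaining variables as vertices, with initial vertex $X$ and final vertex $\#$. A variable with the production $Z\to\#$ has no other production and is identified with $\#$. Replace each other production by a chain of edges, each writing one terminal. The edges work inward from the left or right end of the sentence. The first edge has the production's probability as its weight, and the others have weight one.

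The resulting acyclic graph has $n\le18|G|$ edges. A *path* will mean a path from $X$ to $\#$. Every path has 18 edges and writes a sentence of $L$, and $P_\theta(y)$ is the total weight of the paths writing $y$. Paths can be spliced at any common vertex. Consequently each vertex determines how many symbols have been written on each side.

Each of the nine symbols of $h$ is written twice, first by its *opening* edge and later by its *closing* edge. In between it is *pending*. Splicing shows that a vertex determines its pending symbols.

**Conventions.** Constants depend only on $D$ and $A$. In this section only, $O(\cdot)$ may also hide a constant power of $n$. A quantity is *not small* if its absolute value is at least $n^{-C}$ for a constant $C$. Vectors are *well conditioned* if their least singular value is not small. We may assume $\varepsilon\le n^{-C}$ for as large a constant $C$ as needed, since otherwise Theorem 3a1 is trivial. We ignore the null set where some $\theta_p=0$.

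**Def 3a2** A *form* $\Lambda$ is a fixed linear combination of path weights. For an edge $e$, let $\Lambda^e$ be the same combination restricted to the paths through $e$.

**Lemma 3a3** Let $k$ be a constant. Suppose the signs at $\theta$ of at most $n^C$ fixed test forms select a $k$-tuple $\Lambda$ of forms. Let $\Omega$ be a union of $J$ cubes of side $\varepsilon$ in a fixed bounded region of $\mathbb R^k$. Consider the parameters for which

1. $\Lambda(\theta)\in\Omega$, and
2. the matrix with columns $\Lambda^e(\theta)$ has a $k\times k$ minor of absolute value at least $\delta$.

Their $\nu_G$-measure is $O(J\varepsilon^{k-1}/\delta)$.

**Proof** At a cost of $n^k$, fix the $k$ edges of the minor. Call the resulting set of parameters $\Theta$.

For $z\in[1,1+1/n]^k$, multiply the weights of these edges by the coordinates of $z$. Normalize as in Theorem 2c3, and call the new parameter $\theta^z$. Normalization divides all path weights by one number $\mu\in[1,2^k]$.

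Condition on the parameters of the variables that follow a given variable in a topological order. The probability vector of that variable is then multiplied coordinatewise by fixed numbers $\rho_p\in[1,1+C/n]$ and renormalized. Relative to its Dirichlet law, the resulting law has density
$$\prod_p\rho_p^{-\lambda_p}\Big(\sum_p\theta_p/\rho_p\Big)^{-\sum_p\lambda_p}\ \ge\ (1+C/n)^{-\sum_p\lambda_p}.$$
The exponents of all the productions in the graph sum to at most $An$. Hence $\nu_G(\Theta)\le e^{CA}\nu_G\{\theta:\theta^z\in\Theta\}$. Averaging over $z$ gives
$$\nu_G(\Theta)\le e^{CA}n^k\sup_\theta\mathrm{vol}\{z:\theta^z\in\Theta\}.$$

Fix $\theta$. Before normalization, every form is a polynomial in $z$ of degree at most $k$. A family of $N$ such polynomials has at most $C_kN^k$ sign patterns [Warren 68, Pollack and Roy 93]. So at a further cost $n^C$ we may fix $\Lambda$.

On the set being measured, the unnormalized map $z\mapsto\Lambda$ has absolute Jacobian at least $2^{-k}\delta$. Its values lie in $\bigcup_{1\le\mu\le2^k}\mu\Omega$, which has volume $O(J\varepsilon^{k-1})$. By Bézout's theorem each value has at most $k^k$ nondegenerate preimages. Change of variables completes the proof. ∎

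### 3b. Slices

From now on assume $\|P_\theta-P\|\le\varepsilon$, and put
$$\eta=\varepsilon^{1-1/k_0}.$$

A *slice* is a choice of four tags, one from each layer. Its paths are those of the subgraph obtained by deleting the edges that write other tags. They have total weight $m^{-4}+O(\varepsilon)$.

Let $\Pr$ be the law of a path conditioned to lie in the slice. Its core word has law $W/|W|+O(\varepsilon)$. Given that the path uses a particular edge or vertex, its earlier and later parts are independent.

An *$\ell$-edge* is an edge on a path of the slice that writes the tag of layer $\ell$. Each path has one left and one right $\ell$-edge. For an $\ell$-edge $e$, put $p_e=\Pr(e)$. Let $f_e$ and $g_e$ be the laws of $a_1\cdots a_\ell$ and $a_{\ell+1}\cdots a_5$ given $e$.

On the side where $e$ writes, the first of these words is written before $e$ and the second after it. Therefore the joint probabilities of $e$ and the core word form the vector
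$$U_e=p_e\,f_e\otimes g_e .$$
Up to the normalization of the slice, its coordinates are the numbers $\Lambda^e$ for the forms $\Lambda=P_\theta(y)$. Let $U^\ell$ be the matrix whose columns are the $U_e$, over all left and right $\ell$-edges.

**Lemma 3b1** There are $r_\ell$ left $\ell$-edges whose $p_e$ are not small, whose $f_e$ are well conditioned, and whose $g_e$ are well conditioned. Their columns in $U^\ell$ have a minor of order $r_\ell$ which is not small.

**Proof** By (1), the sum of $p_ef_eg_e^{\mathsf T}$ over the left $\ell$-edges has the submatrix $\zeta_\ell^2/|W|+O(\varepsilon)$. Its determinant is bounded below. Some term of its Cauchy–Binet expansion is therefore not small, and this term supplies the edges. The tensor products $f_e\otimes g_e$ of these edges are then well conditioned too. ∎

**Def 3b2** A slice is *loose at* $\ell$ if $U^\ell$ has a minor of order $r_\ell+1$ with absolute value at least $\eta$. It is *tight* if it is loose at no layer. An *$\ell$-neighbor* of a slice differs from it exactly in the tag of layer $\ell$.

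Fix a slice. An edge writing the changed tag of one neighbor occurs neither in the slice nor in any other neighbor. We use this to make minors block triangular.

**Lemma 3b3** The parameters with $\|P_\theta-P\|\le\varepsilon$ and no tight slice have measure $O(\varepsilon^{(m-1)R+k_0-1})$.

**Proof** At least a quarter of the slices are loose at one layer $\ell$. So some slice has at least $m/4-1=k_0^2$ $\ell$-neighbors that are loose at $\ell$. For $k_0^2$ of them take a minor as in Def 3b2. For each of its other neighbors, in any layer, take the minor of Lemma 3b1 for that layer.

Together these give a block diagonal minor of order $k=(m-1)R+k_0^2$ and absolute value at least $n^{-C}\eta^{k_0^2}$. Its rows are sentence probabilities, each confined to an interval of length $2\varepsilon$. The number of choices of slices and rows is constant. Lemma 3a3 gives the bound
$$O\big(\varepsilon^{(m-1)R-1}(\varepsilon/\eta)^{k_0^2}\big),$$
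and $(\varepsilon/\eta)^{k_0^2}=\varepsilon^{k_0}$. ∎

### 3c. The Structure of a Tight Slice

Fix a tight slice. We show that it contains an approximate copy of the core.

**Def 3c1** The *class* $\chi(e)$ of an $\ell$-edge is the state $c$ of layer $\ell$ maximizing $U_e(\mathrm{pre}\,c\ \mathrm{suf}\,c)$, with ties broken in a fixed order. Let $e_\ell$ be the left $\ell$-edge of the random path. Put $c_\ell=\chi(e_\ell)$ and $c_0=c_5=*$. For $c$ in layer $\ell$ put $q_c=\Pr(c_\ell=c)$.

The classes are determined by the signs of at most $Cn$ forms.

**Lemma 3c2** In each layer $1,\dots,4$ there are well conditioned families of probability vectors $(f_c)$ and $(g_c)$ such that
$$p_e\big(\|f_e-f_{\chi(e)}\|+\|g_e-g_{\chi(e)}\|\big)=O(\eta)\tag{3}$$
for every $\ell$-edge. The numbers $q_c$, $f_c(\mathrm{pre}\,c)$ and $g_c(\mathrm{suf}\,c)$ are bounded below by a constant. Unless $c\preceq c'$, both $f_{c'}(\mathrm{pre}\,c)$ and $g_c(\mathrm{suf}\,c')$ are $O(\eta)$.

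**Proof** Let $f_i,g_i$, for $1\le i\le r_\ell$, come from Lemma 3b1. By tightness and Cramer's rule, every $U_e$ is within $O(\eta)$ of a combination $\sum_i\sigma_i\,f_i\otimes g_i$.

Apply dual bases of the $f_i$ and the $g_i$. This shows that $\mathrm{diag}(\sigma_i)$ is within $O(\eta)$ of a matrix of rank at most one. So all but one of the $\sigma_i$ are $O(\eta)$. Taking marginals gives (3) for a provisional assignment of an index $i$ to each edge.

Let $q_i$ be the total probability of the left edges assigned to $i$. By (1),
$$\sum_iq_i\,f_i(\mathrm{pre}\,c)\,g_i(\mathrm{suf}\,c')=\zeta_\ell^2(c,c')/|W|+O(\eta).\tag{4}$$
For each $c$, some index $i(c)$ contributes a term bounded below when $c'=c$. If $i(c)=i(c')$, then (4) forces both $c\preceq c'$ and $c'\preceq c$. Thus $i(\cdot)$ is a bijection, and we use it to index the vectors by states. Since all terms of (4) are nonnegative, the asserted upper and lower bounds follow.

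For an edge provisionally assigned to $c$, we now have $U_e(\mathrm{pre}\,c\ \mathrm{suf}\,c)\ge p_e/C-O(\eta)$. The corresponding value for every other state is $O(\eta)$. Hence $\chi(e)=c$ unless $p_e=O(\eta)$, and in that case (3) holds for any class. ∎

For a letter $a$ at position $\ell$, let $[c,a,c']$ denote the event $c_{\ell-1}=c$, $a_\ell=a$, $c_\ell=c'$. Put
$$N_a(c,c')=\Pr[c,a,c']/q_c .$$
These matrices define a Markov chain $N$ on the layers of the core.

**Lemma 3c3** If an event $H\subseteq\{c_{\ell-1}=c\}$ depends only on the path up to $e_{\ell-1}$, then
$$\Pr(H\cap[c,a,c'])=\Pr(H)\Pr[c,a,c']/q_c+O(\eta).$$
If instead $H\subseteq\{c_\ell=c'\}$ depends only on the path from $e_\ell$ onward, the same holds with $q_{c'}$ in place of $q_c$. The joint law of all letters and classes is within $O(\eta)$ of that of $N$.

**Proof** In the first case, (3) shows that the joint probabilities of $H$ and $a_\ell\cdots a_5$ are $\Pr(H)g_c+O(\eta)$. Apply the same observation one layer later to each event $H\cap[c,a,c']$. This gives
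$$\sum_{c'}\Pr(H\cap[c,a,c'])\,g_{c'}=\Pr(H)\,g_c(a\,\cdot)+O(\eta),$$
where in layer 5 the vector $g_*$ is the scalar 1.

Subtract $\Pr(H)/q_c$ times this identity for the event $\{c_{\ell-1}=c\}$. The first assertion follows because the $g_{c'}$ are well conditioned. The second is symmetric, using the $f_c$. The last follows from the first by induction on $\ell$. ∎

Let $\Phi$ be the vector of probabilities $\Pr[c,a,c']$, indexed by the ordinary transitions. The next lemma uses the absence of the word $\iota\alpha\beta\gamma\iota$.

**Lemma 3c4** There is a polynomial map $\Psi$, depending only on the core and positive at $0$, such that
$$\Phi=\Psi(x)+O(\eta)\quad\text{for some }x\in\mathbb R^D\text{ with }|x|^2=O(\eta).$$
If $a$ is ordinary and $(c,c')\notin a$, then $\Pr[c,a,c']=O(\eta)$.

**Proof** Define matrices
$$F_\ell(c,c')=\Pr(a_1\cdots a_\ell=\mathrm{pre}\,c,\ c_\ell=c'),$$
$$B_\ell(c,c')=\Pr(a_{\ell+1}\cdots a_5=\mathrm{suf}\,c'\mid c_\ell=c).$$
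By Lemma 3c2, $F_\ell$ is supported on $\preceq$ up to $O(\eta)$, and its diagonal is bounded below. Hence
$$F_\ell=\zeta_\ell S_\ell\Delta_\ell+O(\eta),$$
where $S$ is a bounded shear and $\Delta_\ell$ is diagonal with entries bounded above and below. We can take $\Delta_0=1$ and $\Delta_5=1/|W|$.

By (1) and Lemma 3c3,
$$F_\ell B_\ell=\zeta_\ell^2/|W|+O(\eta),\qquad F_{\ell-1}N_aB_\ell=\zeta_{\ell-1}M_a\zeta_\ell/|W|+O(\eta).$$
Solving for $N_a$ gives
$$N_a=\Delta_{\ell-1}^{-1}M_a^S\Delta_\ell+O(\eta).\tag{5}$$

Since $N_a\ge0$, every hole value in Lemma 2b2 is at least $-O(\eta)$. For a wire and its mate, the values of the fork, the join, and their six links sum to zero. Each of these values is therefore $O(\eta)$ in absolute value. So there are numbers $x_w=-x_{\bar w}$ with $x^\ell_w=x_w+O(\eta)$ in all four layers. Put $x=(x_1,\dots,x_D)$. The square and $\mathrm{link}(u,v)$ now give
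$$|x|^2\le x_u+O(\eta),\qquad x_u\le x_v+O(\eta).\tag{6}$$

We show that $x_u=O(\eta)$. By (6) we may suppose $x_u>0$. Put
$$\tau_1=f_{b_1}(\iota\alpha),\qquad\tau_2=\Pr[b_1,\beta,d_1],\qquad\tau_3=g_{d_1}(\gamma\iota).$$
By (2), (5) and (6), each $\tau_i$ is at least $x_u/C-O(\eta)$. Consider the events
$$H=\{c_2=b_1,\ f_{e_2}(\iota\alpha)=0\},\qquad H'=\{c_3=d_1,\ g_{e_3}(\gamma\iota)=0\}.$$
By (3), both $\Pr(H)\tau_1$ and $\Pr(H')\tau_3$ are $O(\eta)$.

A path in $[b_1,\beta,d_1]$ but outside $H\cup H'$ could be spliced at $e_2$ and $e_3$ to produce the core word $\iota\alpha\beta\gamma\iota$. This is impossible because $G$ is correct. Lemma 3c3 therefore gives
$$\tau_2\le C\big(\Pr(H)+\Pr(H')\big)\tau_2+O(\eta).$$
Either $\tau_2=O(\eta)$, or one of $\Pr(H),\Pr(H')$ is bounded below. In every case some $\tau_i$ is $O(\eta)$. Thus $x_u=O(\eta)$ and $|x|^2=O(\eta)$. In particular all holes of ordinary letters have value $O(\eta)$, which proves the last assertion.

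Finally, let the row vector $\phi_\ell$ count the initial segments of core runs ending at each state of layer $\ell$. Let the column vector $\psi_\ell$ count the final segments. By (5),
$$\Pr[c,a,c']=\frac{(\phi_{\ell-1}S_{\ell-1})(c)\ M^S_a(c,c')\ (S_\ell^{-1}\psi_\ell)(c')}{|W|}+O(\eta).$$
This expression involves only shear entries in the components of $c$ and $c'$. For an ordinary transition, each such off-diagonal entry is $0$, $\pm x_i+O(\eta)$, or $\pm x_u+O(\eta)$. Setting $x_u$ and the errors to zero defines $\Psi$. At $x=0$ its coordinates are the positive numbers $\phi_{\ell-1}(c)\psi_\ell(c')/|W|$. ∎

It remains to show that $G$ cannot meet these constraints cheaply by sharing parameters.

**Lemma 3c5** Consider the matrix with entries $\Pr([c,a,c']\text{ and }e)$, whose rows are the ordinary transitions and whose columns are the edges. It has a minor of order $k_0$ which is not small.

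**Proof** Put $\omega=\eta^{1/20}$. Call a path *heavy* if each of its edges has probability at least $\omega$ under $\Pr$. A heavy path has probability at least $\omega^{18}$, so an event of probability $O(\eta)$ contains no heavy path. The other paths have total probability $O(\omega)$. Splicing preserves heaviness. In steps (i)–(iii), "determines" refers to heavy paths.

(i) *The two $\ell$-edges of a heavy path have the same class.* For an opening $\ell$-edge $e$, summing over closing edges $e'$ gives
$$p_eg_e=\sum_{e'}\Pr(e,e')\,g_{e'}.$$
By (3) and the conditioning of the $g_c$, disagreement of the classes has probability $O(\eta)$.

(ii) *The opening edge of $a_\ell$ determines $c_{\ell-1}$, and its closing edge determines $c_\ell$.* The first assertion is trivial for $\ell=1$. Otherwise let $s$ be the tail of the opening edge.

If the preceding tag is pending at $s$, its two edges can be chosen independently before and after $s$. By (i), their class is then fixed by $s$.

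If that tag is not pending, every edge $e$ entering $s$ writes it, and all these edges have the same $g_e$. For heavy edges, (3) gives $\|g_e-g_{\chi(e)}\|=O(\eta/\omega)$. So they all have the same class.

The second assertion is symmetric, using the head of the closing edge and the vectors $f_e$.

(iii) *On heavy paths, the indicator of an ordinary transition is a sum of edge indicators.* Let an ordinary letter $a$ be pending at a vertex $s$. Let $\mathrm{In}(s)$ and $\mathrm{Out}(s)$ be the sets of values of $c_{\ell-1}$ and $c_\ell$ on heavy paths through $s$. By (ii), splicing, and Lemma 3c4,
$$\mathrm{In}(s)\times\mathrm{Out}(s)\subseteq a.$$
By Lemma 2a4, one of these two sets is a singleton. The set $\mathrm{In}$ can only grow as a path proceeds.

Among the edges from the opening of $a$ through its closing, mark an edge if both of the following hold:

- it opens $a$, or its tail has $|\mathrm{In}|=1$;
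- it closes $a$, or its head has $|\mathrm{In}|>1$.

Being marked depends only on the edge. Each heavy path writing $a$ has exactly one marked edge, and that edge determines $(c_{\ell-1},a,c_\ell)$. This proves (iii).

Let $\Gamma$ be the Gram matrix of the indicators of the ordinary transitions under the chain $N$. By (iii) and Lemma 3c3, our matrix times a 0–1 matrix equals $\Gamma+O(\omega)$. It suffices to bound the $k_0$-th singular value of $\Gamma$ below by a constant.

Consider any chain on the core's layers and alphabets in which every ordinary transition has positive probability. Its transitions of positive probability form an acyclic graph in which each lies on a complete run. The run incidence vectors span the space of flows, whose dimension is the number of transitions minus the number of interior states. This is also the rank of the transition indicators. Discarding the transitions that are not ordinary leaves rank at least $E_0-R=k_0$.

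By Lemma 3c4, $N$ lies in the set of chains with $\Phi\ge\Psi(0)/2$. This set is compact and does not depend on $G$. The required lower bound follows by continuity. ∎

### 3d. Proof of Theorem 3a1

By Lemma 3b3 we need only bound the measure of the parameters for which a given slice is tight.

Take the $k_0$ forms giving the weights of the events $[c,a,c']$ selected by Lemma 3c5. For every $\ell$-neighbor of the slice, take the $r_\ell$ sentence probabilities selected by Lemma 3b1. There are
$$k=k_0+(m-1)R$$
forms in all, and a constant number of choices of these rows. Once the rows are chosen, the forms are selected by the sign tests of Def 3c1. The corresponding minor is block triangular, so it is not small.

The sentence probabilities lie in intervals of length $2\varepsilon$. Cover the ball $|x|^2=O(\eta)$ by $O(\eta^{-D/2})$ balls of radius $\eta$. By Lemma 3c4, the possible values of all $k$ forms are then covered by
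$$J=O\big(\eta^{-D/2}(\eta/\varepsilon)^{k_0}\big)=O(\varepsilon^{-D/2-1})$$
cubes of side $\varepsilon$.

Lemma 3a3 gives measure $O(\varepsilon^{k-D/2-2})$, and this also dominates the bound of Lemma 3b3. Since $k-2=\kappa-C_0$ and $n\le18|G|$, the theorem follows. ∎

## 4. Consequences for Grammatical Inference

### 4a. Failure of the Bayesian Learner

**Proof of Theorem 1c1** Form $G^{**}$ from $G^*$ by adding $X\to YY$, $Y\to YY$, and $Y\to a$ for every terminal $a$. It generates all strings of length at least two.

The probability of $X\to YY$ is at most $1/t$ on a set of prior measure at least a constant times $t^{-A}$. Independently of that probability, the other alternatives of $X$, renormalized, have a Dirichlet law. The parameters of $Y$ need no restriction.

Apply Lemma 1c4(b) and Theorem 2c3 with $\varepsilon=t^{-1/2}$. Almost surely,
$$\min\{\mathrm{Ev}_t(G^*),\mathrm{Ev}_t(G^{**})\}\ge t^{-\kappa/2+D/3-2A-o(1)}.$$
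By Lemma 1c4(a) and Theorem 3a1, uniformly over correct grammars,
$$\mathrm{Ev}_t(G)\le|G|^C\,t^{-\kappa/2+D/4+C_0/2+o(1)}.$$
Because $C_0$ is bounded independently of $D$, we can choose $D$ with $D/12>K+2A+C_0/2$. ∎

**Proof of Corollary 1c2** Part (a) is immediate. For (b), multiply the inequality of Theorem 1c1 by $\pi(G)$ and sum. Once every string of the finite language $L$ has appeared, each grammar that is neither correct nor overbroad has posterior zero. ∎

If $\pi$ is moderate and $\pi(G^{**})>0$, the same summation shows that the odds of $G^{**}$ against the true language tend to infinity. This is the phenomenon of Example 3c7 in [Feldman et al. 69], now occurring with full frequency information.

**Proof of Corollary 1c3** No sentence mixes the two alphabets. Hence a variable occurring on a right side of a correct grammar produces strings over only one of them. In particular $X$ occurs on no right side. So a correct $G$ splits into grammars $G_1$ and $G_2$ for the two supports, sharing only $X$.

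Let $G'$ be obtained by replacing $G_2$ with a copy of $G^*$. By the aggregation property of the Dirichlet law, the evidence for either grammar has three factors. Two are the evidences of its parts on their subsamples. The third is a Beta integral for the choice of alphabet.

The two Beta integrals have bounded ratio, since the proportion of strings from $P$ tends to $\delta\in(0,1)$. The factor for $G_1$ cancels. Theorem 1c1 now gives $\mathrm{Ev}_t(G)/\mathrm{Ev}_t(G')\to0$. ∎

**Corollary 4a1** Corollary 1c2 holds, with a suitable source and overbroad grammar, within each of the following classes: linear grammars, Chomsky normal form, Greibach 2-form, and finite state grammars.

**Proof** Variables with a single production have no free parameters. Adding such variables puts $G^*$ in any of the first three forms without changing its evidence.

For finite state grammars, use the half strings $h$ as the source, and delete the reflection from $G^*$. Any finite state competitor becomes a linear grammar with the same evidence when $Z\to aZ'$ is replaced by $Z\to aZ'a$ and $Z\to a$ by $Z\to a\#a$. So Theorem 1c1 applies. ∎

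### 4b. Conditions Which Prevent the Failure

The grammar $G^*$ is ambiguous. For finite languages, ambiguity is necessary.

**Theorem 4b1** Let $P$ have finite support $L$. Suppose all Dirichlet exponents equal $\lambda$, and $\pi$ is positive exactly on the unambiguous grammars. Then the total posterior of the correct grammars tends to one almost surely.

**Proof** Eventually only grammars with $L\subseteq L(G)$ survive. For such a $G$, let $G'$ consist of the productions used to derive $L$. Up to renaming there are finitely many possible $G'$.

Suppose a variable has $b$ alternatives in $G$, has $b'$ in $G'$, and is expanded $N$ times in the sample. It contributes the factor
$$\prod_{i<N}\frac{b'\lambda+i}{b\lambda+i}$$
to $\mathrm{Ev}_t(G)/\mathrm{Ev}_t(G')$. If $G\ne G'$, some variable of $G'$ has $b>b'$, and its $N$ tends to infinity. So the ratio tends to zero uniformly in $G$, and these grammars have total posterior tending to zero.

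If $G'$ is overbroad, no parameter of $G'$ gives $P$. Such a parameter would have to be positive on every production, and would then put mass outside $L$. By compactness, $\mathrm{Ev}_t(G')$ decays exponentially. The grammar that lists $L$ has evidence at least a fixed negative power of $t$, by Lemma 1c4(b). ∎

The construction also needs small production probabilities to have polynomial prior cost. Priors that vanish faster are used for other purposes in [Johnson and Rossell 10] and [Gassiat and Rousseau 14]. They restore the eventual rejection of each wrong grammar.

**Theorem 4b2** Replace each $\nu_G$ by the law with density proportional to $\exp(-\sum_p1/\theta_p)$. Let the source have finite expected length and be generated by $G_0$ with positive production probabilities, where $\pi(G_0)>0$. Then, almost surely, every grammar that is not correct has posterior tending to zero.

**Proof** A grammar missing a string of $L$ is eventually refuted. Suppose instead that $G$ derives a string outside $L$ in $b$ steps. Then $P_\theta(L)\le1-(\min_p\theta_p)^b$.

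The expected value of $\mathrm{Ev}_t(G)$ is $\int P_\theta(L)^t\,d\nu_G$. Splitting the integral at $\min_p\theta_p=t^{-1/(2b)}$ shows that it decays faster than every power of $t$. By Markov's inequality and the Borel–Cantelli lemma, so does $\mathrm{Ev}_t(G)$ almost surely.

The sample almost surely has total length $O(t)$, and a derivation has at most twice as many steps as its string has symbols. So parameters of $G_0$ within relative distance $t^{-2}$ of the true one eventually have likelihood ratio at least $1/2$. Hence $\mathrm{Ev}_t(G_0)\ge t^{-C}$ for some $C$ and all large $t$. ∎

The sources of Theorem 1c1 use large alphabets, and we have not determined which overbroad grammars receive the posterior mass. By Doob's theorem, the failing parameters form a null set for each grammar, although Corollary 1c3 shows that failing sources lie arbitrarily close to every source. It would be useful to know how small a failing source can be, and to characterize the exceptional parameters.
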